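# BANDWIDTH SELECTION FOR LARGE COVARIANCE MATRICES WITH STRONG CORRELATION INSIDE THE BAND

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bandwidth $K$ of a $p\times p$ covariance matrix is commonly read from the mean squares $h(k)$ of its subdiagonals. Strong correlation inside the band can inflate the noise of their usual estimators by a factor of order $\sqrt K$. We determine how much of this loss is unavoidable. Suppose that there are $n\ge12$ observations, $\log p\le n$, the variances are at most one, and a fourth-moment condition on quadratic forms holds. The spectrum is unrestricted. For $1\le K\le p/2$, the smallest $h(K)$ at which bandwidth $K$ can be distinguished from smaller bandwidths has the exact minimax order $(1+\sqrt K/n)/(n\sqrt p)$. Unknown correlation therefore does not affect the rate until the bandwidth reaches the square of the sample size. The rate is attained by two successive triangular filters. The resulting criterion selects among all possible bandwidths at an additional logarithmic cost, provided the data are normal or $n$ exceeds a multiple of $\log p$.

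*Key words and phrases:* Banding, Cholesky decomposition, large $p$ small $n$, minimax rate, phase transition, Wishart distribution.

## 1. Introduction

Banding is a standard way to regularize the covariance matrix of ordered variables (Bickel and Levina, 2008). Its bandwidth can be tuned for estimation risk, as in Qiu and Chen (2015) and Huang, Ing and Tsay (2026). When the matrix is exactly banded, the bandwidth is also the range of correlation, and one wants to identify it.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and identically distributed (i.i.d.) with covariance matrix $\Sigma=(\sigma_{ij})_{p\times p}$. Put
$$h(k)=\frac1{p-k}\sum_{l=1}^{p-k}\sigma_{l,l+k}^2,\qquad K=\max\{k:h(k)>0\}.$$
Qiu and Chen (2012) estimated $K$ through unbiased estimators $\hat h(k)$, assuming $K=o(n^{1/2}\wedge p^{1/4})$ and $\operatorname{tr}(\Sigma^4)/\operatorname{tr}^2(\Sigma^2)=O(1/p)$. Wang, Xu and Zheng (2022) used further U-statistics under geometric mixing. Convex banding (Bien, Bunea and Xiao, 2016) recovers $K$ under signal conditions on the scale $h\gtrsim\log p/n$. Zhu et al. (2025) located the "cliff" of $h$ at $K$ by ridge ratios of $\hat h$. They require $h(K)\gg\{\log^5(p\vee n)/n\}^{1/2}$ for sub-Gaussian data. Their Remark 2 gives the error level $\{K\log(p\vee n)/(np)\}^{1/2}$ for independent component models.

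The factor $\sqrt K$ in this last bound reflects a real property of $\hat h$. Correlation inside the band makes the sampling errors along a zero subdiagonal move together. This raises a question that we have not found in the literature: *does a strongly correlated band hide its own edge from every method, or only from $\hat h$?*

The answer depends on how $K$ compares with $n^2$. For $1\le k<p$, define
$$m_k=\min(k,p-k),\qquad r_k=\frac1{n\sqrt{p-k}}\left(1+\frac{\sqrt{m_k}}n\right).\tag{1.1}$$
Under Assumptions 1 and 2 below, with $n\ge12$ and $\log p\le n$, we show that $r_k$ is the exact order of the value of $h(k)$ needed to distinguish $K=k$ from $K<k$. When $m_k\lesssim n^2$, this is the order for independent pairs of variables. Above $n^2$, correlation has a cost that no method avoids. For $k\le p/2$, the worst-case noise of $\hat h(k)$ exceeds $r_k$ by at least a factor of order $\min(\sqrt k,n)$.

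Our statistic uses prewhitening, an established idea for cross-correlations (Haugh, 1976) and for mean detection (Hall and Jin, 2010; Cai, Liu and Xia, 2014). It also uses the regression form of the Cholesky factor (Pourahmadi, 1999). Those uses of whitening rely on a dependence structure that is known or estimable. Here the band may be far wider than $n$, and a second filter, acting on products of observations, is what gives the rate. Minimax rates under correlated noise have been studied for mean vectors by Kotekal and Gao (2021) and Wang, Yang and Tsybakov (2024).

Section 2 constructs the criterion and states its properties. Section 3 gives the lower bound and the minimax threshold, including the effect of a bound on the spectrum. Section 4 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Criterion Construction

### 2.1. Motivation and construction

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. A prime never denotes a transpose.

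Fix $1\le k<p$, and put $N=p-k$ and $m=m_k$. For an observation $\mathbf X$, let
$$A=(X_1,\dots,X_N)^\top,\qquad B=(X_{k+1},\dots,X_p)^\top .$$
If $k\ge K$, then $\Theta=\operatorname{Cov}(A,B)$ is lower triangular, with diagonal entries $\theta_l=\sigma_{l,l+k}$. Suppose that $F$ is lower triangular and $F'$ is upper triangular. Then $\operatorname{Cov}(FA,F'B)$ is again lower triangular, with diagonal entries $F_{ll}F'_{ll}\theta_l$. Thus filtering $A$ by its past and $B$ by its future only rescales the signal, however inaccurate the filters are.

For $S\succeq0$, let $\mathcal L(S)$ be the lower triangular matrix with positive diagonal such that
$$\mathcal L(S)(I+S)\mathcal L(S)^\top=I .$$
Let $\mathcal U(S)$ be its upper triangular counterpart.

To remove the mean, replace the data by the differences $(\mathbf X_{2i}-\mathbf X_{2i-1})/\sqrt2$. Form three disjoint subsamples of $\nu=\lfloor n/6\rfloor$ differences each. Partition $\{1,\dots,N\}$ into $J=\lceil N/m\rceil$ consecutive blocks $I_1,\dots,I_J$ of length $m$, the last possibly shorter. All four filters below are block diagonal, and Steps 1 and 2 are carried out separately in each block.

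**Step 1.** Put $\lambda=1+m/\nu$. From the first subsample, compute $S=\nu^{-1}\sum_aA_aA_a^\top$ and
$$F=\operatorname{diag}\{(1+S_{ll})^{-1/2}\}\,\mathcal L(S/\lambda).$$
Define $S'$ and $F'$ from $B$ in the same way, with $\mathcal U$ in place of $\mathcal L$. For the remaining observations, put $U=FA$ and $V=F'B$.

**Step 2.** From the second subsample, compute
$$\hat Q=\frac1{\nu(\nu-1)}\sum_{a\ne b}(U_a\circ U_b)(U_a\circ U_b)^\top,\qquad H=\mathcal L(\hat Q).$$
Define $\hat Q'$ from $V$ in the same way, and put $H'=\mathcal U(\hat Q')$.

**Step 3.** From the third subsample, compute
$$\tilde h(k)=\frac1{N\nu(\nu-1)}\sum_{a\ne b}\{H(U_a\circ U_b)\}^\top\{H'(V_a\circ V_b)\}.\tag{2.1}$$

With identity filters, (2.1) is the known-mean version of $\hat h(k)$. Step 1 reduces the largest eigenvalue in a block to order $1+m/n$. After this reduction, the covariance matrix of $U_a\circ U_b$ can be estimated with squared Frobenius error of order $m+m^2/n^2$. Step 2 exploits this accuracy, which is the source of $n^2$ in the result.

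Given ridges $c_k>0$, we follow Zhu et al. (2025) in taking the last valley of a ratio:
$$\hat s(k)=\frac{c_k}{\max\{\tilde h(k),0\}+c_k},\qquad \hat K=\max\{1\le k<p:\hat s(k)\le1/2\},\tag{2.2}$$
with $\hat K=0$ if the set is empty. Equivalently, $\hat K$ is the last $k$ with $\tilde h(k)\ge c_k$. No upper bound on $K$ is needed, and subdiagonals inside the band may vanish.

### 2.2. Theoretical properties

**Assumption 1.** *$\mathbf X_i=\mu+\Gamma\mathbf Z_i$, where the $\mathbf Z_i$ are i.i.d. with mean zero and identity covariance matrix. For some $\kappa\ge2$ and every symmetric $M$,*
$$\operatorname{Var}(\mathbf Z_1^\top M\mathbf Z_1)\le\kappa\|M\|_F^2 .$$

**Assumption 2.** *$\max_l\sigma_{ll}\le1$.*

Normal data satisfy Assumption 1 with $\kappa=2$. If the components of $\mathbf Z_1$ are independent with fourth moments at most $\mu_4$, it holds with $\kappa=\max(2,\mu_4-1)$. It is not comparable with the sub-Gaussian assumption of Zhu et al. (2025), but it covers the model of their Remark 2. Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$ and on any subscripts.

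The first theorem shows that the filters reduce the noise to $r_k$ and retain a constant fraction of the signal.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge12$.*

(a) *If $k>K$, then $\mathbb E\tilde h(k)=0$ and $\mathbb E\tilde h(k)^2\le Cr_k^2$.*

(b) *For $\alpha\in(0,1)$, if $K\ge1$ and $h(K)\ge C_\alpha r_K$, then $\mathbb P\{\tilde h(K)\ge c_\alpha h(K)\}\ge1-\alpha$.*

**Remark 1.** Consider normal data and $k>K$. By location invariance, take $\mu=0$. The first sum in the definition of $\hat h(k)$ (Zhu et al., 2025, (2.3)) is even in every observation. Each term of the other two sums is odd in some observation. The variance is therefore at least that of the first sum:
$$\operatorname{Var}\hat h(k)\ge\frac2{n(n-1)N^2}\sum_{i,j\le N}\sigma_{ij}^2\sigma_{i+k,j+k}^2 .$$
For $k\le p/2$, let $\Sigma$ be block diagonal with blocks $(I_k+\mathbf 1\mathbf 1^\top)/2$, the last possibly truncated. The standard deviation is then at least $c\sqrt k/(n\sqrt p)$, which has the order $\min(\sqrt k,n)\,r_k$.

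### 2.3. Tuning parameter selection

The block length and $\lambda$ are fixed by $n$, $p$ and $k$. The next theorem gives the ridges. For $\alpha\in(0,1)$, put $\ell_k=\log\{2(m_k+1)^2/\alpha\}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $C_0$ be a sufficiently large constant depending only on $\kappa$, and consider either of the following settings.*

(a) *$n\ge108\max_k\ell_k$, and $c_k=C_0\ell_k^2r_k$. In (2.2), $\tilde h(k)$ is replaced by the median of its values on $g_k=\lceil8\ell_k\rceil$ disjoint groups of $\lfloor n/g_k\rfloor$ observations.*

(b) *The data are normal, $n\ge12$, and $c_k=C_0r_k[\ell_k^{1/2}+\ell_k^7\{m_k/(p-k)\}^{1/2}]$.*

*Then $\mathbb P(\hat K>K)\le\alpha$. If $K=0$ or $h(K)\ge C_\alpha c_K$, then $\mathbb P(\hat K=K)\ge1-\alpha$.*

For normal data and $1\le K\le p^{1-\epsilon}$, it therefore suffices that $h(K)\ge C_{\alpha,\epsilon}\,r_K\sqrt{\log(K+1)}$.

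## 3. Application to the Minimax Threshold

We now allow an additional restriction $\|\Sigma\|\le\Lambda$, where $2\le\Lambda\le\infty$. Among distributions satisfying this restriction and Assumptions 1 and 2, consider
$$\mathcal H_0:K<k\qquad\text{against}\qquad\mathcal H_1:K=k,\ h(k)\ge\eta .\tag{3.1}$$
Let $\eta_k^*(\Lambda)$ be the infimum of the $\eta>0$ for which some test has both maximal error probabilities at most $1/4$. Define
$$r_k(\Lambda)=\frac1{n\sqrt{p-k}}\left\{1+\frac{\sqrt{\min(m_k,n\Lambda)}}n\right\},$$
so that $r_k(\infty)=r_k$.

**Theorem 3.** *Let $n\ge12$, $\log p\le n$, $1\le k<p$ and $\Lambda\ge2$. There is a universal $c>0$ such that, for $\eta=c\,r_k(\Lambda)$, the two maximal error probabilities of every test of (3.1) sum to at least $3/4$. This holds even for normal data with $\mu=0$ and $\Sigma\succeq I/4$. If $m_k\ge4$, the null hypothesis may be further restricted to $h(k-1)\ge1/160$.*

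The last assertion makes this a lower bound for selection too. No estimator can reliably choose between a low cliff at $k$ and a high cliff at $k-1$.

**Theorem 4.** *Under the conditions of Theorem 3,*
$$c\,r_k\le\eta_k^*(\infty)\le Cr_k ,$$
*and, more generally,*
$$c\,r_k(\Lambda)\le\eta_k^*(\Lambda)\le C\,r_k\{\Lambda\log(m_k+2)\}.$$

**Remark 2.** The rate $1/(n\sqrt{p-k})$ is attainable if $m_k\lesssim n^2$ or $\Lambda\lesssim n/\log(m_k+2)$. It is unattainable if $m_k\gg n^2$ and $\Lambda\gg n$. Also, $r_k\le C/n^2$ whenever $p\ge n^2$ and $k\le p/2$. In that range, an outermost subdiagonal with root mean square a large multiple of $1/n$ is detectable whatever the band contains. When $k\asymp p$, the order $1/n$ cannot be improved.

## 4. Conclusion

Correlation inside a band affects the minimax rate for detecting its edge only when $\min(K,p-K)$ exceeds the order $n^2$. With the spectrum unrestricted and $\log p\le n$, the threshold for (3.1) is determined up to constants at every bandwidth.

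Two logarithmic gaps remain: one for selection among all bandwidths, and one under a binding spectral restriction. The results are theoretical. We have not optimized the constants or examined the numerical performance of the criterion.

## Supplementary Material

### S1. Preliminaries

The $L^q$ norm is written $\|\cdot\|_q$. Standard concentration, symmetrization and contraction inequalities are used as in Boucheron, Lugosi and Massart (2013). We write $\mathbb E_2$ for expectation given the first subsample, and $\mathbb E_3$ and $\operatorname{Var}_3$ for moments given the first two.

Differencing preserves $\Sigma$ and changes the constant in Assumption 1 to $\kappa/2+1\le\kappa$. That assumption also holds for nonsymmetric $M$, because symmetrizing does not increase $\|M\|_F$.

For i.i.d. vectors $\zeta_a$ with mean $z$ and covariance matrix $\mathcal C$, and for symmetric $\mathcal W$, Hoeffding's decomposition gives
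$$\operatorname{Var}\Big\{\frac1{\nu(\nu-1)}\sum_{a\ne b}\zeta_a^\top\mathcal W\zeta_b\Big\}=\frac4\nu z^\top\mathcal W\mathcal C\mathcal Wz+\frac{2\operatorname{tr}\{(\mathcal W\mathcal C)^2\}}{\nu(\nu-1)}.\tag{S.1}$$

The next three lemmas concern one block of $A$, whose covariance matrix is denoted by $\Sigma_0$. Reversing the coordinates gives the same results for $B$.

**Lemma 1.** *Let $S\succeq0$ have order at most $m$, and let $L=\mathcal L(S)$. Then $\|L\|\le1$, $L_{ll}^2\ge(1+S_{ll})^{-1}$, and*
$$\|LQL^\top\|_F\le\sqrt m+\|Q-S\|_F\quad\text{for every }Q.$$
*If $f^\top$ is row $l$ of $L$ with its diagonal entry set to zero, then $f^\top(I+S)f\le S_{ll}$.*

*Proof.* Since $LL^\top+LSL^\top=I$, we have $\|L\|\le1$ and $\|LSL^\top\|_F\le\sqrt m$. The displayed inequality follows from the triangle inequality.

Let $S_<$ be the leading submatrix of order $l-1$. By the regression form of the Cholesky factor, row $l$ of $L$ is $L_{ll}(-\gamma^\top,1,0,\dots,0)$, where
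$$\gamma=(I+S_<)^{-1}(S_{1l},\dots,S_{l-1,l})^\top,\qquad L_{ll}^{-2}=1+S_{ll}-\gamma^\top(I+S_<)\gamma .$$
This gives the bound on $L_{ll}$. As $L_{ll}\le1$, it also gives $\gamma^\top(I+S_<)\gamma\le S_{ll}$, and hence the last claim. ∎

**Lemma 2.** *With $S$ from Step 1, let $R\ge1$ be the smallest number such that $\Sigma_0\preceq R(S+\lambda I)$. Then $\|R\|_q\le Cq$ for $q\ge1$.*

*Proof.* We use the small-ball method of Koltchinskii and Mendelson (2015). Always $R\le\nu$, since $\|\Sigma_0\|\le m\le\nu\lambda$.

Let $\phi(x)=\min(|x|,1)$. If $u^\top\Sigma_0u=1$, then $\mathbb E(u^\top A)^4\le\kappa+1$. The Paley–Zygmund inequality gives $\mathbb E\phi(u^\top A)\ge3\delta$, where $\delta=1/\{11(\kappa+1)\}$. Put
$$\mathcal V=\{u:u^\top\Sigma_0u=1,\ \|u\|\le(\delta/2)\sqrt{\nu/m}\}.$$
If $\mathcal V$ is nonempty, symmetrization and contraction give
$$\mathbb E\sup_{u\in\mathcal V}\Big\{\mathbb E\phi(u^\top A)-\frac1\nu\sum_a\phi(u^\top A_a)\Big\}\le\delta\sqrt{\frac\nu m}\sqrt{\frac{\operatorname{tr}\Sigma_0}\nu}\le\delta .$$
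By the bounded differences inequality, the supremum is at most $2\delta$ with probability at least $1-e^{-2\delta^2\nu}$. On this event, $u^\top Su\ge\delta^2$ for all $u\in\mathcal V$. Every other $u$ with $u^\top\Sigma_0u=1$ satisfies $\lambda\|u\|^2\ge\delta^2/4$. Thus $R\le4/\delta^2$ on the event, and
$$\|R\|_q\le4/\delta^2+\nu e^{-2\delta^2\nu/q}\le Cq.\qquad∎$$

**Lemma 3.** *Let $P=F\Sigma_0F^\top$, $Q=P\circ P$ and $\beta^2=m+m^2/\nu^2$. Then $\|P\|\le R\lambda$, $P_{ll}\le2R$, $\mathbb E_2\hat Q=Q$, and*
$$\mathbb E_2\|\hat Q-Q\|_F^2\le CR^4\beta^2,\qquad\mathbb E\|HQH^\top\|_F^2\le C\beta^2 .$$

*Proof.* Let $L=\mathcal L(S/\lambda)$. The inequality $\Sigma_0\preceq R\lambda(I+S/\lambda)$ gives $L\Sigma_0L^\top\preceq R\lambda I$, so $\|P\|\le R\lambda$. With $f$ as in Lemma 1, applied to $S/\lambda$,
$$P_{ll}\le\frac{2+2f^\top\Sigma_0f}{1+S_{ll}}\le\frac{2+2RS_{ll}}{1+S_{ll}}\le2R .$$
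Since $\|F\|\le1$, we have $\operatorname{tr}P\le m$. Therefore $\|P\|_F^2\le R\lambda m$.

Given the first subsample, $U_iU_j$ has mean $P_{ij}$ and variance at most $\kappa P_{ii}P_{jj}\le4\kappa R^2$. Hence $\mathbb E_2\hat Q_{ij}=P_{ij}^2$. Applying (S.1) to each entry gives
$$\mathbb E_2\|\hat Q-Q\|_F^2\le C\Big(\frac{R^2\|P\|_F^2}\nu+\frac{R^4m^2}{\nu^2}\Big)\le CR^4\beta^2,$$
because $\lambda m/\nu\le\beta^2$. The last claim follows from Lemmas 1 and 2. ∎

### S2. Proof of Theorem 1

Let $k\ge K$ and $T=N\tilde h(k)$. Condition on the first two subsamples. From now on, $P$ and $P'$ are the full $N\times N$ covariance matrices of $U$ and $V$. Put $Q=P\circ P$, $Q'=P'\circ P'$ and $W=H^\top H'$.

The statistic $T$ has the form in (S.1). The vector is $\zeta=(U_iV_j)_{i,j}$, and $\mathcal W$ is diagonal with entries $W_{ij}$.

*The mean.* The matrix $W$ is upper triangular, whereas $\tilde\Theta=F\Theta F'^\top$ is lower triangular. Consequently,
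$$\mathbb E_3T=\sum_{i,j}W_{ij}\tilde\Theta_{ij}^2=\sum_lw_l\theta_l^2,\qquad w_l=H_{ll}H'_{ll}(F_{ll}F'_{ll})^2.\tag{S.2}$$
This vanishes for $k>K$.

Lemma 1 gives $F_{ll}^{-2}\le(1+S_{ll})^2$ and $H_{ll}^{-1}\le(1+\hat Q_{ll})^{1/2}$. By the weighted arithmetic–geometric mean inequality,
$$w_l^{-1/5}\le1+S_{ll}+S'_{ll}+\hat Q_{ll}+\hat Q'_{ll}.$$
Thus $\mathbb Ew_l^{-1/5}\le C$ by Lemmas 2 and 3. For $k=K$, write $\mathbb E_3\tilde h(K)=\bar wh(K)$, where $\bar w$ is the average of the $w_l$ with deterministic weights proportional to $\theta_l^2$. Convexity gives $\mathbb E\bar w^{-1/5}\le C$, so
$$\mathbb P(\bar w<t)\le Ct^{1/5}.\tag{S.3}$$

*The variance.* Assumption 1 gives $\operatorname{Var}_3(U^\top MV)\le\kappa\operatorname{tr}(M^\top PMP')$ for every $M$. That is, the covariance matrix of $\zeta$ satisfies $\mathcal C\preceq\kappa\,P\otimes P'$. Moreover, $0\preceq\mathcal C\preceq\mathcal G$ implies
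$$\operatorname{tr}(\mathcal W\mathcal C\mathcal W\mathcal C)\le\operatorname{tr}(\mathcal W\mathcal C\mathcal W\mathcal G)\le\operatorname{tr}(\mathcal W\mathcal G\mathcal W\mathcal G).$$
By triangularity, the only nonzero entries of $\mathcal W\,\mathbb E_3\zeta$ are $x_l=W_{ll}\tilde\Theta_{ll}$, and $|x_l|\le|\theta_l|$. Hence (S.1) yields
$$\operatorname{Var}_3T\le\frac C\nu\,x^\top(P\circ P')x+\frac C{\nu^2}\operatorname{tr}(W^\top QWQ'),\tag{S.4}$$
where
$$\operatorname{tr}(W^\top QWQ')=\operatorname{tr}(HQH^\top H'Q'H'^\top)\le\|HQH^\top\|_F\|H'Q'H'^\top\|_F .$$

If $J\ge2$, then $m=k$, so variables in nonadjacent blocks are uncorrelated. The matrices $P\circ P'$, $HQH^\top$ and $H'Q'H'^\top$ are therefore positive semidefinite and block tridiagonal.

Any such matrix $D$, with block diagonal part $D_0$, satisfies $D\preceq2D_0$. Indeed, changing the signs of alternate blocks of coordinates turns $D$ into $2D_0-D$. In particular, $\|D\|_F\le2\|D_0\|_F$.

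By Lemma 3, the trace in (S.4) thus has expectation at most $CJ\beta^2$. Within a block, Schur's inequality gives
$$\|P\circ P'\|\le\|P\|\max_lP'_{ll}\le2RR'\lambda,$$
whose expectation is at most $C\lambda$. Therefore
$$\mathbb E\{\tilde h(k)-\mathbb E_3\tilde h(k)\}^2\le C\Big\{\frac{\lambda h(k)}{\nu N}+\frac{J\beta^2}{\nu^2N^2}\Big\}\le C\{r_kh(k)+r_k^2\}.\tag{S.5}$$
The last step uses $m\le N$, $J\le2N/m$ and $\nu\ge n/12$.

Part (a) follows from (S.2) and (S.5). For $k=K$, (S.3) and (S.5) give
$$\mathbb P\{\tilde h(K)<th(K)\}\le Ct^{1/5}+\frac C{t^2}\Big\{\frac{r_K}{h(K)}+\frac{r_K^2}{h(K)^2}\Big\}.$$
Choosing first $t=c_\alpha$ and then $C_\alpha$ proves (b). ∎

### S3. Proof of Theorem 2

Each value of $m_k$ occurs at most twice, so $\sum_ke^{-\ell_k}\le\alpha(\pi^2/6-1)<2\alpha/3$.

(a) For the group size $\lfloor n/g_k\rfloor\ge12$, the rate (1.1) is at most $4g_k^2r_k$. By Theorem 1, each group's statistic falls on the wrong side of $c_k$ with probability at most $1/4$. This holds for all $k>K$, and for $k=K$ under the signal condition. By Hoeffding's inequality, the median does so with probability at most $e^{-g_k/8}\le e^{-\ell_k}$. A union bound proves the claims.

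(b) We use two published inequalities. A polynomial $\xi$ of degree at most four in Gaussian variables satisfies $\|\xi\|_q\le q^2\|\xi\|_2$ for $q\ge2$ (Janson, 1997, Theorem 5.10 and Remark 5.11). Independent centered variables satisfy, for $q\ge2$,
$$\Big\|\sum_j\xi_j\Big\|_q\le C\Big\{\Big(q\sum_j\mathbb E\xi_j^2\Big)^{1/2}+q\,\big\|\max_j|\xi_j|\big\|_q\Big\}\tag{S.6}$$
(Pinelis, 1994, Theorem 4.1).

Let $k>K$ and $q\ge4$. Write $T=\sum_jT_j$ as the sum of the contributions of the blocks. Apply the first inequality to the entries of $\hat Q-Q$, conditionally on the first subsample. Minkowski's inequality and Lemmas 1–3 then give, in each block,
$$\big\|\,\|HQH^\top\|_F\big\|_q\le\sqrt m+Cq^2\beta\|R^2\|_q\le Cq^4\beta .$$
Now use (S.2) and (S.4) for one block, and apply the first inequality to the third subsample. This gives
$$\mathbb ET_j=0,\qquad\|T_j\|_2\le C\beta/\nu,\qquad\|T_j\|_q\le Cq^6\beta/\nu .$$

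The variable $T_j$ involves only the coordinates in $I_j\cup(I_j+k)$. If $|j-j'|\ge3$, these sets are more than $k$ apart. By normality, the $T_j$ are mutually independent within each residue class of $j$ modulo three. Thus (S.6) gives
$$\|T\|_q\le C(\beta/\nu)(\sqrt{qJ}+q^7J^{1/q}).$$
If $J\le e^q$, then $J^{1/q}\le e$. Otherwise, $q^7J^{1/q}\le q^7e^{-q/4}\sqrt J\le C\sqrt J$. Hence
$$\|\tilde h(k)\|_q\le Cr_k\{\sqrt q+q^7(m/N)^{1/2}\}.$$
With $q=2\ell_k$, Markov's inequality gives $\mathbb P\{\tilde h(k)\ge c_k\}\le e^{-\ell_k}$. Therefore $\mathbb P(\hat K>K)\le2\alpha/3$. Under the signal condition, Theorem 1(b) at level $\alpha/3$ gives $\mathbb P(\hat K<K)\le\alpha/3$. ∎

### S4. Proof of Theorem 3

We shall hide the signal in the sampling fluctuation of latent factors. The following lemma measures how well this can be done. Put $d=20n$ and
$$\Delta=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}.$$

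**Lemma 4.** *Let $\Xi$ be a $2n\times d$ standard Gaussian matrix and $\varepsilon$ an independent uniform sign. For $n\ge12$, the Hellinger distance between the laws of $\Xi\Xi^\top$ and $\Xi\Xi^\top+\varepsilon t\Delta$ is at most $Ct^2$, with $C$ universal.*

*Proof.* The density of $M=\Xi\Xi^\top$ on the symmetric matrices is
$$f(M)\propto(\det M)^ae^{-\operatorname{tr}M/2}\,1\{M\succ0\},\qquad a=(18n-1)/2 .$$
Since $a>8$, both $g=f^{1/2}$ and $u=f^{1/4}$ are twice continuously differentiable on the whole space. Let dots denote derivatives in the direction $\Delta$, and put $\psi=\log f$ on the positive definite cone. Then
$$\dot\psi=a\operatorname{tr}(M^{-1}\Delta),\qquad|\ddot\psi|=a\,|\operatorname{tr}\{(M^{-1}\Delta)^2\}|\le2na\|M^{-1}\|^2 .$$
Proposition A.3 of Halko, Martinsson and Tropp (2011) gives, for $x>0$,
$$\mathbb P(\|M^{-1}\|^{1/2}\ge x)\le\Big\{\frac{e\sqrt d}{(d-2n+1)x}\Big\}^{d-2n+1}\le(\sqrt n\,x)^{-(18n+1)}.$$
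Thus $\mathbb E\|M^{-1}\|^4\le Cn^{-4}$. It follows that $\mathbb E\ddot\psi^2\le C$ and $\mathbb E\dot\psi^4<\infty$.

The function $f\dot\psi^3=64u\dot u^3$ is continuously differentiable, and both it and its derivative are integrable. The derivative therefore integrates to zero, which gives $\mathbb E\dot\psi^4=-3\,\mathbb E\dot\psi^2\ddot\psi$. By the Cauchy–Schwarz inequality, $\mathbb E\dot\psi^4\le9\,\mathbb E\ddot\psi^2\le C$. With norms now taken for Lebesgue measure,
$$\|\ddot g\|_2^2=\mathbb E(\ddot\psi/2+\dot\psi^2/4)^2\le C,\qquad\|\dot u\|_4^4=\mathbb E\dot\psi^4/256\le C .$$

Let the subscripts $\pm$ denote translation by $\pm t\Delta$, and put $\bar g=(g_++g_-)/2$. We have
$$\frac{f_++f_-}2=\bar g^2+\frac{(u_+-u_-)^2(u_++u_-)^2}4,\qquad\bar g\ge\frac{(u_++u_-)^2}4 .$$
Hence $0\le\{(f_++f_-)/2\}^{1/2}-\bar g\le(u_+-u_-)^2/2$. Taylor's formula and Minkowski's inequality now give
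$$\big\|\{(f_++f_-)/2\}^{1/2}-g\big\|_2\le\|\bar g-g\|_2+\tfrac12\|u_+-u_-\|_4^2\le\tfrac12t^2\|\ddot g\|_2+2t^2\|\dot u\|_4^2\le Ct^2.\qquad∎$$

*Arrangement of the coordinates.* Take $\lfloor p/(k+m)\rfloor$ disjoint intervals of length $k+m$. Their number is at least $N/(4m)$. In the local numbering of each interval, consider the disjoint pairs $(l,l+k)$, $1\le l\le\lceil m/2\rceil$. From these, form as many groups of
$$s=\min(\lceil m/2\rceil,\lfloor n\Lambda\rfloor)\ge\tfrac12\min(m,n\Lambda)$$
pairs as possible. The total number $G$ of groups satisfies $N/16\le Gs\le N$.

If $m\ge4$, give the pairs $(l,l+k-1)$, $\lceil m/2\rceil+2\le l\le m$, unit variances and covariance $1/2$. They are disjoint from the groups, and there are at least $m/5$ in each interval. They ensure $h(k-1)\ge1/160$. Every unused coordinate is standard normal.

The groups, these additional pairs and the unused coordinates are mutually independent. Only the groups differ between the hypotheses.

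*The priors.* Independently for each group, draw an $s\times d$ standard Gaussian matrix $Y$ and a uniform sign $\varepsilon$. List the left members of its pairs first, and give the group the covariance matrix
$$\begin{pmatrix}\frac12I_s+\frac1{8d}YY^\top&\varepsilon\theta I_s\\\varepsilon\theta I_s&\frac12I_s+\frac1{8d}YY^\top\end{pmatrix}.\tag{S.7}$$
Under the null, $\theta=0$ and $K<k$. Under the alternative, $0<\theta\le1/4$, $K=k$, and $h(k)=Gs\theta^2/N\ge\theta^2/16$. In both cases $\Sigma\succeq I/4$.

By Gaussian concentration (see also Vershynin, 2010, Corollary 5.35), the following event has probability at least $1-3pe^{-d/2}\ge15/16$. Every row of every $Y$ has norm at most $2\sqrt d$, and every $\|Y\|$ is at most $\sqrt s+2\sqrt d$. On this event, $\sigma_{ll}\le1$ and $\|\Sigma\|\le7/4+\Lambda/80\le\Lambda$.

It therefore suffices to make the total variation distance between the two mixture laws at most $1/8$. The maximal errors then sum to at least $1-1/8-2/16=3/4$.

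*The cost of correlation.* Observation $i$ of a group can be written as
$$(8d)^{-1/2}(Y\xi_i,\,Y\xi_{n+i})+(e_i,\,e_{n+i}).$$
Here $\xi_1^\top,\dots,\xi_{2n}^\top$ are the rows of a matrix $\Xi$ as in Lemma 4. Given $\varepsilon$, the pairs $(e_{il},e_{n+i,l})$ are independent and normal, with variances $1/2$ and covariance $\varepsilon\theta$.

Condition on $(\Xi,\varepsilon)$ and integrate out the loadings $Y$, as in dual probabilistic principal component analysis (Lawrence, 2005). For each of the $s$ pairs of coordinates, collect its $2n$ observed values in one vector. These $s$ vectors are conditionally i.i.d. normal, with mean zero and covariance matrix
$$\tfrac12I_{2n}+\tfrac1{8d}\big(\Xi\Xi^\top+8d\,\varepsilon\theta\Delta\big).$$
Thus, under both hypotheses, the data are obtained by the same Markov kernel from the matrix in parentheses.

Kernels do not increase Hellinger distance, and its square is subadditive over independent groups. By Lemma 4, the squared total variation distance is at most
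$$CG(8d\theta)^4\le CNn^4\theta^4/s .$$
We may therefore take $\theta^2=c\sqrt s/(n^2\sqrt N)$.

*The baseline term.* Here we use the usual random-sign argument (compare Cai and Ma, 2013). Set $Y=0$ in (S.7), and give every pair its own sign. Relative to independence, the likelihood ratios of two bivariate normal laws with correlations $\rho_1,\rho_2$ and the same marginals have inner product $(1-\rho_1\rho_2)^{-1}$. For $n\theta^2\le1/8$, it follows that
$$1+\chi^2=\Big\{\frac{(1-4\theta^2)^{-n}+(1+4\theta^2)^{-n}}2\Big\}^{Gs}\le\exp(CNn^2\theta^4).$$
So $\theta^2=c/(n\sqrt N)$ is also admissible. The larger of the two choices gives $h(k)\ge c\,r_k(\Lambda)$. ∎

### S5. Proof of Theorem 4

The lower bounds follow from Theorem 3. By Theorem 1, rejecting when $\tilde h(k)$ exceeds a large multiple of $r_k$ gives $\eta_k^*(\Lambda)\le Cr_k$. This settles the upper bound unless $n\Lambda\log(m+2)<m$.

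In that remaining case, take $F=F'=I$ and modify $\hat Q$ and $\hat Q'$ as follows. Put $g=\lceil8\log(m+2)\rceil$ and $\tau=(8\kappa g/\nu)^{1/2}$. Within a block, estimate $\sigma_{ij}$ from the second subsample by the median of $g$ group means of $A_iA_j$, truncated to $[-1,1]$. Call this estimate $\check\sigma_{ij}$, and set it to zero if $g>\nu$. The inequalities of Chebyshev and Hoeffding give
$$\mathbb P(|\check\sigma_{ij}-\sigma_{ij}|>\tau)\le1/m .$$

Let $\check Q_{ij}=\check\sigma_{ij}^2\,1\{|\check\sigma_{ij}|>2\tau\}$. Always $|\check Q_{ij}-\sigma_{ij}^2|\le1$. Suppose that $|\check\sigma_{ij}-\sigma_{ij}|\le\tau$. A discarded entry then has $|\sigma_{ij}|\le3\tau$, and a retained entry has $|\sigma_{ij}|>\tau$. In either case, $|\check Q_{ij}-\sigma_{ij}^2|\le3\tau|\sigma_{ij}|$.

Let $\hat Q$ be the Frobenius projection of $\check Q$ onto the positive semidefinite matrices with diagonal entries at most one. This closed convex set contains $Q=\Sigma_0\circ\Sigma_0$, and $\|\Sigma_0\|_F^2\le m\Lambda$. Hence, in each block,
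$$\mathbb E\|\hat Q-Q\|_F^2\le m+9\tau^2m\Lambda\le Cm\{1+\Lambda\log(m+2)/n\}.$$
Define $\hat Q'$ likewise, and keep $H=\mathcal L(\hat Q)$ and $H'=\mathcal U(\hat Q')$.

Now (S.2) holds with $w_l\ge1/2$, and (S.4) holds with $\|P\circ P'\|\le\Lambda$. Put $r=r_k\{\Lambda\log(m+2)\}$. The argument for (S.5) gives
$$\mathbb E\{\tilde h(k)-\mathbb E_3\tilde h(k)\}^2\le C\Big\{\frac{\Lambda h(k)}{nN}+r^2\Big\}\le C\{rh(k)+r^2\},$$
where the last step uses $\Lambda\le N/n$. Chebyshev's inequality yields $\eta_k^*(\Lambda)\le Cr$. ∎

## References

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics* **36**, 199–227.

Bien, J., Bunea, F. and Xiao, L. (2016). Convex banding of the covariance matrix. *Journal of the American Statistical Association* **111**, 834–845.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

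Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society, Series B* **76**, 349–372.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53**, 217–288.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics* **38**, 1686–1732.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: A univariate residual cross-correlation approach. *Journal of the American Statistical Association* **71**, 378–385.

Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. *arXiv:2612.19313*.

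Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* **2015**, 12991–13008.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. *arXiv:2110.12966*.

Lawrence, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *Journal of Machine Learning Research* **6**, 1783–1816.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* **22**, 1679–1706.

Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation. *Biometrika* **86**, 677–690.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *The Annals of Statistics* **40**, 1285–1314.

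Qiu, Y. and Chen, S. X. (2015). Bandwidth selection for high-dimensional covariance matrix estimation. *Journal of the American Statistical Association* **110**, 1160–1174.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*.

Wang, X., Xu, G. and Zheng, S. (2022). Adaptive tests for bandedness of high-dimensional covariance matrices. *arXiv:2204.11155*.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. *arXiv:2407.14778*.

Zhu, X., Guo, J., Guo, X., Zhu, L. and Zheng, J. (2025). Bandwidth selection for large covariance and precision matrices. *Statistica Sinica* **35**, 321–341.
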